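\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{Th}{Theorem}
\newtheorem{Lem}[Th]{Lemma}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbf{P}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\var}{\mathbf{var}}
\DeclareMathOperator{\cov}{\mathbf{cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\oU}{\overline{U}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{Level visits and drawdowns of the odd-occupancy process in infinite urn models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Balls fall independently into urns $1,2,\dots$ with probabilities $p_j$, and $U_n$ counts the urns holding an odd number of balls after $n$ throws. We ask how far $U_n$ is from being monotone. Under Karlin's regular variation condition with index $\theta\in(0,1]$, we prove a functional limit theorem of Ray--Knight type for the numbers of visits to high levels. We also find the exact almost sure asymptotics of the largest fall $D_n$ up to time $n$, for $\theta\in(0,1)$ and, under an extra growth condition, for $\theta=1$. For arbitrary probabilities we show that almost surely $\liminf \log D_n/\log n\le 3-2\sqrt2$ and $D_n=o(\sqrt{n\log\log n/\log n})$. Neither bound can be improved.
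\end{abstract}

\section{Introduction}

In Karlin's urn scheme~\cite{Karlin}, balls are thrown one at a time and independently. Each lands in urn $j$ with probability $p_j$, where $p_1\ge p_2\ge\dots>0$ and $\sum_j p_j=1$. Let $U_n$ be the number of urns holding an odd number of balls after $n$ throws, with $U_0=0$.

The number of occupied urns can only grow, and the missing mass can only decrease. The odd-occupancy $U_n$, in contrast, moves up or down by one at every throw. We ask how far it is from being monotone, and measure this by
\begin{gather*}
V_m=\#\{n:\ U_n=m\},\qquad D_n=\max_{k\le l\le n}(U_k-U_l),\\
G_n=\max\{l-k:\ k\le l\le n,\ U_k=U_l\}.
\end{gather*}
These are the number of visits to level $m$, the \emph{maximal drawdown}, and the longest time separating two visits to one level. In our first two theorems we assume that
\begin{equation}\label{al}
\alpha(x)=\#\{j:\ p_j\ge1/x\}=x^\theta L(x),\qquad \theta\in(0,1],
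\end{equation}
with $L$ slowly varying. The third theorem needs no assumption.

As usual, we work with the Poissonised scheme. Here the balls arrive according to an independent unit rate Poisson process $\Pi$, so the urn contents $\Pi_j(t)$ are independent Poisson processes with rates $p_j$. Put $U(t)=U_{\Pi(t)}$ and
\begin{gather*}
o_j(t)=\frac{1-e^{-2p_jt}}2,\qquad u(t)=\E U(t)=\sum_j o_j(t),\\
\lambda(t)=u'(t)=\sum_j p_je^{-2p_jt}.
\end{gather*}
The drift $\lambda(t)$ is the mean missing mass at time $2t$, and $2u(t)$ is the mean number of occupied urns at that time. Under \eqref{al}, $u$ is regularly varying with index $\theta$, see~\cite{Karlin}. The monotone density theorem then gives $\lambda(t)\sim\theta u(t)/t$.

The central limit theorem for $U_n$ goes back to~\cite{Karlin}. Its functional version is due to Durieu and Wang~\cite{DW} for $\theta\in(0,1)$. They also showed that a version of $U_n$ with randomised signs converges to a fractional Brownian motion. Chebunin and Zuyev~\cite{CZ} covered $\theta\in(0,1]$, jointly with the occupancy and the missing mass, and Garza and Wang~\cite{GW} treated weighted occupancy counts. For other counts there are local limit theorems~\cite{HJ} and laws of the iterated logarithm~\cite{BIK,IK}. Returns of $U_n$ to zero were studied in~\cite{DE,MZ}. We know of no earlier results on visits to high levels or on drawdowns.

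The functional limit theorems describe time intervals of order $n$, over which the growth of the mean dominates the fluctuations. Falls take place on shorter intervals. Near time $t$, an increment over an interval of length $s\ll t$ has mean about $s\lambda(t)$ and variance about $u(s)$. Accordingly, we define scales by the equations
\begin{gather}
u(t_m)=m,\qquad h_m=\tau_m\lambda(t_m)=\sqrt{u(\tau_m)},\label{sc1}\\
a_n=s_n\lambda(n)=\sqrt{u(s_n)\log n}.\label{sc2}
\end{gather}
The positive solutions are unique, because $u(s)/s^2$ decreases from $\infty$ to $0$. All five sequences increase to infinity. Write
\[
H=\frac\theta2,\qquad \kappa=\frac{\theta}{2-\theta}.
\]
Taking logarithms in \eqref{sc1} and \eqref{sc2} shows that, under \eqref{al},
\begin{equation}\label{orders}
\tau_m=t_m^{1-\kappa+o(1)},\qquad s_n=n^{1-\kappa+o(1)},\qquad a_n=n^{\kappa(1-\theta)+o(1)}.
\end{equation}

Let $B$ be a two-sided fractional Brownian motion with $B(0)=0$ and $\E B(x)^2=|x|^\theta$, and let $Y(x)=B(x)+x$. Denote by $\phi_{x_2,\dots,x_k}$ the density of $(Y(x_2),\dots,Y(x_k))$. Our first result describes the numbers of visits to all levels near $m$.

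\begin{Th}\label{Th1}
Assume \eqref{al}. For every $K>0$, as $m\to\infty$, the process
\[
\lambda(t_m)\,V_{m+\lfloor h_my\rfloor},\qquad y\in[-K,K],
\]
converges weakly in $D[-K,K]$, and with all mixed moments, to a continuous stationary process $\Lambda$. The law of $\Lambda$ is determined by $\E\Lambda(y)=1$ and
\begin{equation}\label{mom}
\E\prod_{l=1}^k\Lambda(y_l)=\int_{\R^{k-1}}\phi_{x_2,\dots,x_k}(y_2-y_1,\dots,y_k-y_1)\,dx_2\cdots dx_k,\quad k\ge2.
\end{equation}
In particular, $\var\Lambda(y)=\theta/(2-\theta)$. If $\theta=1$, then $\Lambda$ is distributed as $(\zeta_1^2+\zeta_2^2)/2$, where $\zeta_1,\zeta_2$ are independent centred Ornstein--Uhlenbeck processes with covariance $e^{-|y-y'|}$.
\end{Th}

The integral in \eqref{mom} is the classical expression for a mixed moment of order $k-1$ of the total local time of $Y$. For $\theta=1$ the limit is the one familiar from the Ray--Knight theory~\cite{Knight,Ray} of Brownian motion with drift, although $U_n$ is not a Markov chain.

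The normalisation can be read off the path. If $\nu_m$ is the time of the first visit to $m$, then $\nu_m\sim t_m$ a.s.\ by Lemma~\ref{Lunif} below. Hence $\theta mV_m/\nu_m$ converges in law to $\Lambda(0)$, which is standard exponential when $\theta=1$.

\begin{Th}\label{Th2}
Assume \eqref{al}. If $\theta=1$, assume in addition that $a_n/\log n\to\infty$. Then, almost surely,
\[
\frac{D_n}{a_n}\to\frac1\kappa\Big(\frac{\kappa\theta^2}2\Big)^{1/(2-\theta)},\qquad
\frac{G_n}{s_n}\to(2\kappa)^{1/(2-\theta)}.
\]
\end{Th}

For example, if $p_j\sim cj^{-1/\theta}$ with $\theta\in(0,1)$, then
\[
D_n\sim\Big(1-\frac\theta2\Big)\Big(\kappa\,(2u(n))^{1-\theta}\log n\Big)^{1/(2-\theta)}\quad\text{a.s.}
\]
For $\theta=1$ we have $a_n/\log n\sim\lambda(s_n)/\lambda(n)$ with $s_n=n^{o(1)}$, so the extra condition restricts how slowly the missing mass may decay. It holds if $p_j\sim c/(j\log^{1+b}j)$ with $b>0$, and then
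\[
D_n\sim\frac{(\log n)^{1+b}}{2\,((1+2b)\log\log n)^b}\quad\text{a.s.}
\]
We do not determine the exact asymptotics when this condition fails, or when $\theta=0$.

By \eqref{orders}, the growth exponent of $D_n$ in Theorem~\ref{Th2} is $\theta(1-\theta)/(2-\theta)$. It is largest at $\theta=2-\sqrt2$, where it equals $3-2\sqrt2\approx0.17$. Irregular probabilities can produce much larger drawdowns along subsequences. However, no scheme sustains a larger exponent at all times.

\begin{Th}\label{Th3}
Let $(p_j)$ be arbitrary and put $\vartheta=\limsup_{t\to\infty}\log u(t)/\log t$.
\begin{itemize}
\item[(a)] Almost surely,
\[
\liminf_{n\to\infty}\frac{\log D_n}{\log n}\le\frac{\vartheta(1-\vartheta)}{2-\vartheta}\le3-2\sqrt2 .
\]
Both inequalities are equalities if \eqref{al} holds with $\theta=2-\sqrt2$.
\item[(b)] Let $\psi(n)=\sqrt{n\log\log n/\log n}$. Then $D_n=o(\psi(n))$ a.s. For every positive sequence $\delta_n\to0$ there is a scheme in which, a.s., $D_n\ge\delta_n\psi(n)$ infinitely often.
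\end{itemize}
\end{Th}

The proof of Theorem~\ref{Th1} uses the method of moments and a local limit theorem at several times. Castell et al.~\cite{CGPS} took this route for random walks in random scenery; see also Jeganathan~\cite{Jeg} for local times of linear processes. The main estimate, Lemma~\ref{Lchar}, is a lattice analogue of Berman's local nondeterminism~\cite{Berman}, and the Fourier argument for tightness follows that tradition. The Gaussian counterpart of $D_n$ is the maximal workload of a queue fed by fractional Brownian motion, studied by Zeevi and Glynn~\cite{ZG} and by H\"usler and Piterbarg~\cite{HP}. The optimisation over the length of a fall is the same as there, but we work directly with the urns and do not use these results.

\section{Proof of Theorem~\ref{Th1}}

We first collect some estimates valid for every $(p_j)$. The letters $c$ and $C$ stand for positive constants that may change from line to line. Put $\oU(t)=U(t)-u(t)$. A subscript $S$, as in $\oU_S$ or $u_S$, means that only the urns in the set $S$ are counted.

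The function $u$ is concave, with $u(0)=0$ and $u(s)\le s$. Hence
\begin{equation}\label{conc}
\begin{gathered}
s\lambda(t+s)\le u(t+s)-u(t)\le s\lambda(t),\\
\min(1,x)\le u(xs)/u(s)\le\max(1,x).
\end{gathered}
\end{equation}
With $\epsilon_j(t)=(-1)^{\Pi_j(t)}$, an increment is a sum of independent terms:
\begin{equation}\label{incr}
U(t+s)-U(t)=\sum_j\chi_j,\qquad \chi_j=\epsilon_j(t)\one\{\Pi_j(t+s)-\Pi_j(t)\text{ is odd}\}.
\end{equation}
Here $\E\chi_j^2=o_j(s)$ and $0\le\E\chi_j=e^{-2p_jt}o_j(s)\le s/t$. Also, the covariance of $\chi_j$ with $\one\{\Pi_j(t)\text{ is odd}\}$ equals $-o_j(s)\var\epsilon_j(t)/2$. Therefore
\begin{equation}\label{var}
\begin{gathered}
(1-s/t)\,u(s)\le\var(U(t+s)-U(t))\le u(s),\\
|\cov(U(t),U(t+s)-U(t))|\le u(s),\qquad \var U(t)=u(2t)/2.
\end{gathered}
\end{equation}
Bernstein's inequality gives, for either sign and $y>0$,
\begin{equation}\label{bern}
\P\big(\pm(\oU_S(t+s)-\oU_S(t))\ge y\big)\le\exp\Big(-\frac{y^2}{2u_S(s)+2y}\Big).
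\end{equation}

\begin{Lem}\label{Lunif}
There are absolute constants $C$ and $n_0$ with the following property. For every set $S$ and $n\ge n_0$, with probability at least $1-n^{-2}$,
\[
|\oU_S(t+s)-\oU_S(t)|\le C\big(\sqrt{u_S(s)\log n}+\log n\big)\quad\text{for all }0\le t\le t+s\le2n.
\]
\end{Lem}

\begin{proof}
For integer endpoints, apply \eqref{bern} to each of the $O(n^2)$ pairs. With probability $1-o(n^{-2})$, no interval $[i,i+1]$ with integer $i\le2n$ receives more than $\log n$ balls. On this event, rounding an endpoint down changes $\oU_S$ by at most $\log n+1$. It remains to note that $u_S(s+1)\le u_S(s)+1$.
\end{proof}

Under \eqref{al}, the lemma implies that $U(t)\sim u(t)$ a.s. So every $V_m$ is finite, and $\nu_m\sim t_m$.

\begin{Lem}\label{Lchar}
Let $0=r_0<r_1<\dots<r_k$, $\Delta_l=U(r_l)-U(r_{l-1})$ and $u_l=u(r_l-r_{l-1})$. Then
\begin{equation}\label{char}
\Big|\E\exp\Big(\mathrm{i}\sum_{l=1}^k\xi_l\Delta_l\Big)\Big|\le\exp\Big(-c(k)\sum_{l=1}^ku_l\xi_l^2\Big),\qquad \xi\in[-\pi,\pi]^k.
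\end{equation}
Moreover, let $m_0=0,m_1,\dots,m_k$ be integers. Fix $0\le i<i'\le k$ and put $y=|m_{i'}-m_i-u(r_{i'})+u(r_i)|$. Then
\begin{equation}\label{point}
\P(U(r_l)=m_l,\ l\le k)\le\frac{C(k)}{\sqrt{u_1\cdots u_k}}\exp\Big(-\frac{y^2}{8(u(r_{i'}-r_i)+y)}\Big).
\end{equation}
\end{Lem}

\begin{proof}
Urn $j$ receives an odd number of balls in the $l$th interval with probability $o_{jl}=o_j(r_l-r_{l-1})\le1/2$, independently over $l$. Its contribution to $(\Delta_1,\dots,\Delta_k)$ is therefore the zero vector with probability at least $2^{-k}$. It is the $l$th unit vector with probability at least $2^{-k}o_{jl}$. By symmetrisation, the squared modulus of the characteristic function of this contribution is at most
\[
1-4^{-k}\sum_lo_{jl}(1-\cos\xi_l).
\]
Multiplying over $j$ proves \eqref{char}. Multiplying over $j\in S$ proves the same bound for $U_S$, with $u_S$ in place of $u$.

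Let $S$ be the set of urns with even labels, or the set with odd labels. Since $o_j(s)\le1/2$ is nonincreasing in $j$, we have $1+u_S(s)\ge u(s)/2$. By Fourier inversion, every point probability of $(U_S(r_l))_{l\le k}$ is at most
\[
C(k)\prod_l\big(1+u_S(r_l-r_{l-1})\big)^{-1/2}\le C(k)(u_1\cdots u_k)^{-1/2}.
\]
On the event in \eqref{point}, one of the two sets satisfies $|\oU_S(r_{i'})-\oU_S(r_i)|\ge y/2$. Bound the probability of this by \eqref{bern}. Then condition on the urns of that set and apply the last display to the other set.
\end{proof}

From now on, assume \eqref{al}, fix $K$, and let $m$ be large. Constants may depend on $K$, $k$ and $(p_j)$. We abbreviate $T=t_m$, $\lambda_m=\lambda(T)$, $\tau=\tau_m$, $h=h_m$ and $\sigma^2=\var U(T)$. By \eqref{sc1}, \eqref{orders} and \eqref{var},
\begin{equation}\label{rel}
\frac m2\le\sigma^2\le m,\qquad \lambda_mT\sim\theta m,\qquad \tau=o(T),\qquad h=o(\sigma),\qquad h\lambda_m\le1.
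\end{equation}
The last bound follows from $h^2=u(\tau)\le\tau$. Call an integer level $a$ \emph{admissible} if $|a-m|\le Kh+1$. In the first three steps we study the sojourn times
\[
W_a=\int_0^\infty\one\{U(t)=a\}\,dt.
\]
We parametrise times $r_1<\dots<r_k$ by
\begin{equation}\label{param}
r_l=T+z\sigma/\lambda_m+\tau x_l,\qquad 0=x_1<x_2<\dots<x_k,
\end{equation}
and write $w_l=x_l-x_{l-1}$ for $l\ge2$. Then $\lambda_m^k\,dr=\sigma h^{k-1}dz\,dx_2\cdots dx_k$.

\paragraph{Step 1: Local limit theorem.}
Fix $z$, $(x_l)$ and $y_1,\dots,y_k\in[-K,K]$, and let $m_l=m+\lfloor hy_l\rfloor$. By \eqref{rel}, $r_l\sim T$, so $\lambda(r)\sim\lambda_m$ uniformly between $T$ and the $r_l$. It follows that
\[
\frac{m_1-u(r_1)}\sigma\to-z,\qquad \frac{m_l-m_1-u(r_l)+u(r_1)}h\to y_l-y_1-x_l.
\]
Consider the vector
\[
Z_m=\Big(\frac{\oU(r_1)}\sigma,\frac{\oU(r_2)-\oU(r_1)}h,\dots,\frac{\oU(r_k)-\oU(r_{k-1})}h\Big).
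\]
By \eqref{var}, the variance of its first coordinate tends to one, and the covariances of that coordinate with the others are $O(h/\sigma)$. Also
\[
h^{-2}\var(U(r_l)-U(r_i))\to|x_l-x_i|^\theta .
\]
The contributions of individual urns to $Z_m$ are independent and bounded by $C/h$. By Lindeberg's theorem, $Z_m$ converges in law to a vector formed by a standard normal variable and, independently, the increments of $B$ over the intervals $[x_{l-1},x_l]$.

On the box $[-\pi\sigma,\pi\sigma]\times[-\pi h,\pi h]^{k-1}$, the characteristic function of $Z_m$ is bounded by a fixed Gaussian function, by \eqref{char} and \eqref{conc}. Fourier inversion and dominated convergence now give
\begin{equation}\label{llt}
\sigma h^{k-1}\P(U(r_l)=m_l,\ l\le k)\to\frac{e^{-z^2/2}}{\sqrt{2\pi}}\,\phi_{x_2,\dots,x_k}(y_2-y_1,\dots,y_k-y_1).
\end{equation}
For $k=1$ the factor $\phi$ is absent.

\paragraph{Step 2: Moments and finite-dimensional limits.}
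We need bounds that allow us to integrate \eqref{llt}. They will be uniform over admissible levels $m_1,\dots,m_k$.

If $r\notin[T/2,2T]$ and $a$ is admissible, regular variation gives
\[
|a-u(r)|\ge c\,u(\max(T,r)).
\]
So \eqref{bern} yields $\P(U(r)=a)\le\exp(-c\max(T,r)^{\theta/2})$. Use this at $r_k$ when $r_k>2T$, and at $r_1$ otherwise, to get
\begin{equation}\label{far}
\int_{\substack{0<r_1<\dots<r_k\\ r_1<T/2\text{ or }r_k>2T}}\P(U(r_l)=m_l,\ l\le k)\,dr\le\frac CT\le\frac C{h^2}.
\end{equation}

Now let $T/2\le r_1<\dots<r_k\le2T$. On $[T/2,2T]$ the drift is at least $c\lambda_m$. By \eqref{conc} and \eqref{rel},
\[
|z|\le C\sigma,\qquad \sigma u_1^{-1/2}\le C,\qquad hu_l^{-1/2}\le1+w_l^{-1/2}\quad(l\ge2).
\]
We apply \eqref{point} in two ways.
\begin{enumerate}
\item For $(i,i')=(0,1)$ we have $y\ge c|z|\sigma-Ch$ and $u(r_1)\le C\sigma^2$. The exponential factor is at most $Ce^{-cz^2}$.
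\item For $(i,i')=(1,k)$ with $k\ge2$, we have $y\ge chx_k-Ch$ and $u(r_k-r_1)\le h^2\max(1,x_k)$. The exponential factor is at most $Ce^{-cx_k}$.
\end{enumerate}
The geometric mean of the two bounds gives
\begin{equation}\label{dom}
\sigma h^{k-1}\P(U(r_l)=m_l,\ l\le k)\le Ce^{-cz^2}\prod_{l=2}^k(1+w_l^{-1/2})e^{-cw_l},
\end{equation}
which is integrable.

Write the product of the sojourn times as a $k$-fold integral and split it according to the order of the times. By \eqref{llt}, \eqref{far} and \eqref{dom}, we have $\E\lambda_mW_{m+\lfloor hy\rfloor}\to1$ and, for $k\ge2$,
\begin{multline}\label{ord}
\E\prod_{l=1}^k\lambda_mW_{m+\lfloor hy_l\rfloor}\to\mu(y_1,\dots,y_k)\\
:=\sum_\rho\int_{0<x_2<\dots<x_k}\phi_{x_2,\dots,x_k}(y_{\rho(2)}-y_{\rho(1)},\dots,y_{\rho(k)}-y_{\rho(1)})\,dx,
\end{multline}
where $\rho$ runs over the permutations of $\{1,\dots,k\}$.

The Appendix shows that $\mu$ equals the integral in \eqref{mom}, and that it is at most $C^kk!$ when its $k$ arguments coincide, with $C$ independent of $k$. These moments therefore determine a unique law. Hence the finite-dimensional distributions converge. The limit is stationary because $\mu$ is invariant under a common shift of its arguments.

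\paragraph{Step 3: Tightness.}
Let $a\ne b$ be admissible, $\delta=|a-b|/h$ and $k=8$. Then $\E(W_a-W_b)^k$ is $k!$ times the integral over $0<r_1<\dots<r_k$ of
\[
Q(r)=\E\prod_{l=1}^k\big(\one\{U(r_l)=a\}-\one\{U(r_l)=b\}\big).
\]
Put $\omega_l=\xi_l-\xi_{l+1}$, with $\xi_{k+1}=0$. Fourier inversion gives
\[
Q(r)=\frac1{(2\pi)^k}\int_{[-\pi,\pi]^k}\prod_l\big(e^{-\mathrm{i}\omega_la}-e^{-\mathrm{i}\omega_lb}\big)\,\E e^{\mathrm{i}\sum_l\xi_l\Delta_l}\,d\xi.
\]
The $l$th factor of the product has modulus at most $2|\delta h\omega_l|^{1/2}$, and $h|\omega_l|\le(1+h|\xi_l|)(1+h|\xi_{l+1}|)$. So the product is bounded by $C\delta^4\prod_l(1+h|\xi_l|)$. When all $r_l\in[T/2,2T]$, \eqref{char} yields
\[
\sigma h^{k-1}|Q(r)|\le C\delta^4\,\sigma h^{k-1}\prod_{l=1}^ku_l^{-1/2}(1+hu_l^{-1/2})\le C\delta^4\prod_{l=2}^k(1+w_l^{-1}).
\]
On the other hand, $Q(r)$ is a signed sum of $2^k$ probabilities, each satisfying \eqref{dom}. Taking the geometric mean of the two bounds,
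\[
\sigma h^{k-1}|Q(r)|\le C\delta^2e^{-cz^2}\prod_{l=2}^k(1+w_l^{-3/4})e^{-cw_l}.
\]
Integrate this, use \eqref{far} for the remaining times, and note that $\delta\ge1/h$. We obtain
\[
\E(\lambda_mW_a-\lambda_mW_b)^8\le C\,\big(|a-b|/h\big)^2.
\]
By Kolmogorov's criterion, the linear interpolations of $y\mapsto\lambda_mW_{m+hy}$, $y\in h^{-1}\mathbb Z$, are tight in $C[-K,K]$. Since $h\to\infty$, their uniform distance from the corresponding step functions tends to zero in probability. So the step functions converge weakly to a continuous process $\Lambda$ with moments \eqref{mom}.

\paragraph{Step 4: Return to discrete time.}
Given the sequence $(U_n)$, the variable $W_a$ is a sum of $V_a$ independent standard exponentials. Therefore $\E V_a^k\le\E W_a^k$ for every $k$, and
\[
\E(W_a-V_a)^4=\E(3V_a^2+6V_a)\le9\E W_a^2\le C\lambda_m^{-2}
\]
for admissible $a$, by \eqref{far} and \eqref{dom}. Summing over these levels and using \eqref{rel},
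\[
\E\max_a\,(\lambda_mW_a-\lambda_mV_a)^4\le Ch\lambda_m^2\le C\lambda_m\to0.
\]
So the numbers of visits have the same weak limit. All moments of $\lambda_mV_a$ are bounded, so the mixed moments converge too. The variance of $\Lambda$ and its law for $\theta=1$ are computed in the Appendix. \qed

\section{Proof of Theorem~\ref{Th2}}

Urns with small probabilities keep their parity for a long time, so falls in distant intervals are dependent. The next lemma deals with this dependence for an arbitrary scheme.

We use Kolmogorov's lower exponential bound \cite[Th.~5.2.2]{Stout} in the following form. For each $\gamma>0$ there is $\ell_0=\ell_0(\gamma)$ such that, if $X$ is a sum of independent centred variables bounded by $2$ and $\var X=v$, then
\begin{equation}\label{kolm}
\P(X\ge\sqrt{2\ell v})\ge e^{-(1+\gamma)\ell}\qquad\text{for }\ell_0\le\ell\le2v/\ell_0.
\end{equation}
It extends to series with finite variance by passing to the limit.

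\begin{Lem}\label{Lfall}
Let $\gamma,t,s>0$ and $A\ge2$, let $J\ge1$ be an integer, and let $\ell_0\le\ell\le u(s)/\ell_0$. With probability at least
\[
1-Je^{-A}-\exp\big(-Je^{-(1+\gamma)\ell}\big),
\]
there is an interval $[r,r+s]\subset[t,t+J(A+1)s]$ with
\[
U(r)-U(r+s)\ge\sqrt{2\ell(1-1/A)u(s)}-\sqrt{2u(s)}-s\lambda(t).
\]
\end{Lem}

\begin{proof}
Put $r_i=t+i(A+1)s$, and let $\mathcal F_i$ be the history of the scheme up to time $r_i$. Consider the increments $I_i=U(r_i)-U(r_i-s)$ for $1\le i\le J$. Given $\mathcal F_{i-1}$, the terms \eqref{incr} of $I_i$ are independent. They have second moments $o_j(s)$ and means $\epsilon_j(r_{i-1})b_j$, where
\[
b_j=e^{-2p_jAs}o_j(s)\le\min(o_j(s),1/A).
\]
In particular, $\sum_jb_j^2\le u(s)/A$. So the conditional variance of $I_i$ is
\[
v=u(s)-\sum_jb_j^2\ge(1-1/A)u(s),
\]
and its conditional mean is $M_i=\sum_j\epsilon_j(r_{i-1})b_j$.

By \eqref{kolm}, the event $\{I_i-M_i\le-\sqrt{2\ell v}\}\in\mathcal F_i$ has conditional probability at least $e^{-(1+\gamma)\ell}$ given $\mathcal F_{i-1}$. The probability that none of these $J$ events occurs is thus at most $\exp(-Je^{-(1+\gamma)\ell})$.

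Finally, $\E M_i=\E I_i\le s\lambda(t)$ by \eqref{conc}. Hoeffding's inequality gives
\[
\P\big(M_i-\E M_i\ge\sqrt{2u(s)}\big)\le\exp\Big(-u(s)\Big/\sum_jb_j^2\Big)\le e^{-A}.
\]
A union bound over $i$ finishes the proof.
\end{proof}

We turn to the theorem. We have $\log n=o(a_n)$: by \eqref{orders} if $\theta<1$, and by assumption if $\theta=1$. For fixed $x>0$,
\begin{equation}\label{usx}
u(xs_n)\sim x^\theta a_n^2/\log n,
\end{equation}
so both $a_n$ and $\log n$ are $o(u(xs_n))$. Let
\[
f(x)=\sqrt{2\kappa}\,x^H-x.
\]
The two limits in the theorem are $\max f$ and the positive zero $x_0$ of $f$. Fix $\eta\in(0,1/4)$ and let $n$ be large. The constants $C$ below do not depend on $\eta$.

\paragraph{Step 1: Upper bound.}
Consider intervals $[t,t+xs_n]\subset[0,(1+\eta)n]$. Regular variation gives $\lambda((1+\eta)n)\ge(1-\eta)\lambda(n)$, so the mean increment over such an interval is at least $(1-\eta)xa_n$. On the event of Lemma~\ref{Lunif}, the centred increment is at most $C\sqrt x\,a_n$ in absolute value for all $x\ge1$. Hence there is a constant $x^*>x_0$, independent of $\eta$, such that
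\begin{equation}\label{up1}
U(t)-U(t+xs_n)<0\qquad\text{whenever }x\ge x^*.
\end{equation}

For $x\le x^*$, round both endpoints down to the grid $\eta s_n\mathbb Z$. This changes $x$ by at most $\eta$. By Lemma~\ref{Lunif} and \eqref{usx}, it changes the centred increment by at most $C\eta^Ha_n$.

By \eqref{orders}, there are $n^{\kappa+o(1)}$ resulting grid intervals. Their lengths are $x's_n$, with $x'$ in a fixed finite set. For each interval with $x'>0$, \eqref{bern} and \eqref{usx} show that the centred increment is below $-\sqrt{2(\kappa+\eta)}\,(x')^Ha_n$ with probability at most $n^{-\kappa-\eta+o(1)}$. Thus, with probability at least $1-n^{-\eta/2}$, we have both \eqref{up1} and
\begin{equation}\label{up2}
U(t)-U(t+xs_n)\le(f(x)+C\eta^H)a_n\qquad\text{whenever }x\le x^*.
\end{equation}
By the Borel--Cantelli lemma, \eqref{up1} and \eqref{up2} hold a.s.\ for all large $n$ of the form $n_i=\lfloor(1+\eta/2)^i\rfloor$.

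\paragraph{Step 2: Lower bound.}
Fix $x\in(0,x_0)$. Apply Lemma~\ref{Lfall} with
\begin{gather*}
t=(1-2\eta)n,\quad s=xs_n,\quad A=\log^2n,\quad \gamma=\eta,\quad \ell=(1-\eta)\kappa\log n,\\
J=\Big\lfloor\frac{\eta n}{(A+1)s}\Big\rfloor=n^{\kappa+o(1)}.
\end{gather*}
The condition on $\ell$ holds by \eqref{usx}. Since $Je^{-(1+\gamma)\ell}=n^{\kappa\eta^2+o(1)}$, the exceptional probabilities are summable in $n$. So, a.s.\ for all large $n$, some interval $[r,r+xs_n]\subset[0,(1-\eta)n]$ satisfies
\begin{equation}\label{low}
U(r)-U(r+xs_n)\ge(f(x)-C\eta)a_n.
\end{equation}

\paragraph{Step 3: Return to discrete time.}
Almost surely, for large $i$ and $n_i\le n<n_{i+1}$, the $n$th ball arrives between the times $(1-\eta)n$ and $(1+\eta)n_i$. Since $a_{n_i}\le a_n$, the bounds \eqref{up1}--\eqref{low} give $D_n/a_n\to\max f$ on letting $\eta\downarrow0$.

For $G_n$, first note that
\[
G_n=\max\{l-k:\ k\le l\le n,\ U_k\ge U_l\}.
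\]
Indeed, if $U_k\ge U_l$, then the level $U_l$ has been visited by time $k$. Next, consider the intervals in $[0,2n]$ of length at most $x^*s_n$. Almost surely, the number of balls in each of them differs from its length by $O(\sqrt{s_n\log n}+\log n)$, uniformly. This follows as in Lemma~\ref{Lunif} from Bernstein's inequality for Poisson variables. The error is $o(s_n)$, because $s_n\ge a_n$.

By Step 1, an interval in $[0,(1+\eta)n_i]$ with a nonpositive increment has length $xs_{n_i}$ with $x\le x^*$ and $f(x)\ge-C\eta^H$. Since $s_{n_i}\le s_n$, this gives $\limsup G_n/s_n\le x_0$. By Step 2 with small $\eta$, $\liminf G_n/s_n\ge x$ for every $x<x_0$. \qed

\section{Proof of Theorem~\ref{Th3}}

Let $D(t)=D_{\Pi(t)}$ be the maximal drawdown of the Poissonised process on $[0,t]$. Since $\Pi(t)\sim t$ and $D_n$ is monotone, it suffices to prove the upper bounds for $D(t)$.

\paragraph{Step 1: The exponent.}
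Note that $\vartheta\in[0,1]$. Suppose that, with positive probability, $\liminf\log D(t)/\log t>\delta$ for some constant $\delta>0$. By Lemma~\ref{Lunif} and \eqref{conc}, a.s.\ for all large $t$,
\[
D(t)\le\max_{s\le t}\big(C\sqrt{u(s)\log t}-s\lambda(t)\big)+C\log t.
\]
Hence for every large $t$ there is $s\le t$ with
\[
u(s)\ge t^{2\delta}\qquad\text{and}\qquad\lambda(t)\le C\sqrt{u(s)\log t}\big/s.
\]
The first inequality shows that $\vartheta\ge2\delta>0$ and that $s\to\infty$ with $t$. Take $\beta\in(\vartheta,2)$. For large $t$ we have $s\ge u(s)^{1/\beta}$, and so
\[
\lambda(t)\le C\,u(s)^{1/2-1/\beta}\sqrt{\log t}\le C\,t^{\delta-2\delta/\beta}\sqrt{\log t}.
\]
Since $u'=\lambda$, integration gives $\vartheta\le\max(0,1+\delta-2\delta/\beta)$. Letting $\beta\downarrow\vartheta$ and using $\vartheta>0$, we get
\[
\delta\le\frac{\vartheta(1-\vartheta)}{2-\vartheta}=3-(2-\vartheta)-\frac2{2-\vartheta}\le3-2\sqrt2.
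\]
The case of equality follows from Theorem~\ref{Th2} and \eqref{orders}. This proves (a).

\paragraph{Step 2: The upper envelope.}
Let $n=2^i$. Call urn $j$ light if $p_j\le(\log n)/(8n)$, and heavy otherwise. Then $D(n)$ is at most the sum of the drawdowns of the two groups.

Let $w$ be the total probability of the light urns. For this group $u_S(s)\le ws$, and the drift on $[0,n]$ is at least $wn^{-1/4}$. By Lemma~\ref{Lunif}, its drawdown is a.s.\ eventually at most
\[
\sup_{s\ge0}\big(C\sqrt{ws\log n}-wsn^{-1/4}\big)+C\log n\le Cn^{1/4}\log n.
\]

Now let $S$ be the set of heavy urns. Its size is $N\le\alpha(8n/\log n)$. Summability of $(p_j)$ implies $\alpha(x)=o(x)$, so $N=o(n/\log n)$. Since $u_S$ increases, the drawdown of this group is at most $2\sup_{t\le n}|\oU_S(t)|$.

Take a grid in $[0,n]$ with step $n/\log^3n$. By Hoeffding's inequality, $|\oU_S|\le\sqrt{3N\log\log n}$ at all grid points, except with probability $O(\log^{-3}n)$. This is summable in $i$. Between grid points, Lemma~\ref{Lunif} and $u_S(s)\le s$ bound the oscillation by $C\sqrt n/\log n$.

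All three contributions are $o(\psi(n))$. Monotonicity of $D$ extends the bound from $n=2^i$ to all times.

\paragraph{Step 3: Sharpness of the envelope.}
We build the scheme from blocks. Block $k$ has total probability $w_k$ and consists of $N_k$ urns, each of probability $q_k=w_k/N_k$. Put $w_1=1/4$ and $w_{k+1}=q_k/2$. The integers $N_k$ will be chosen successively. The blocks have total probability at most $1/2$, and we give the remainder to one further urn.

The blocks after the $k$th have total probability at most $q_k$. Every other urn has probability at least $q_k$. So for $s=1/q_k$, whatever the later choices,
\[
u(s)\ge N_k/3,\qquad s\lambda(s\log s)\le s\cdot s^{-2}+sq_k\le2.
\]
Apply Lemma~\ref{Lfall} with
\[
t=s\log s,\quad A=(\log\log s)^2,\quad J=\Big\lfloor\frac{\log s}{A+1}\Big\rfloor,\quad \gamma=\frac12,\quad \ell=\frac12\log\log s,
\]
and put $n_k=\lceil3s\log s\rceil$. Let $N_k\to\infty$ with $w_k$ fixed. With probability tending to one, uniformly in the later choices, $\Pi(2s\log s)\le n_k$ and
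\[
D_{n_k}\ge D(2s\log s)\ge\tfrac12\sqrt{N_k\log\log s}\ge\tfrac14\sqrt{w_k}\,\psi(n_k).
\]
Choose $N_k$ so large that this probability exceeds $1-2^{-k}$ and $\delta_{n_k}\le\sqrt{w_k}/4$. The Borel--Cantelli lemma completes the proof of (b). \qed

\section*{Appendix}

Here we establish the properties of the function $\mu$ defined in \eqref{ord}.

To see that it equals the integral in \eqref{mom}, split $\R^{k-1}$ into $k!$ regions according to the order of $0,x_2,\dots,x_k$. In each region, shift the smallest of these times to the origin and measure the values of $Y$ from its value there. Both changes of variables have Jacobian of modulus one, and $Y$ has stationary increments. The regions thus give exactly the terms of \eqref{ord}.

Next we bound the moments. The moving average representation of $B$, see~\cite{MVN}, shows that the conditional variance of $B(x+w)$ given the path up to time $x$ is at least $c(\theta)w^\theta$. So for $0=x_1<\dots<x_k$, the covariance matrix of $(B(x_l))_{l\ge2}$ has determinant at least $\prod_{l\ge2}c(\theta)w_l^\theta$. The quadratic form in a Gaussian density is at least the one in any of its marginals. The last marginal gives $x_k^{2-\theta}\ge x_k-1$, and therefore
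\[
\phi_{x_2,\dots,x_k}(0,\dots,0)\le e^{1/2}\prod_{l=2}^kC(\theta)\,w_l^{-H}e^{-w_l/2}.
\]
Integration yields $\mu(y,\dots,y)\le C(\theta)^kk!$.

For the second moment, the substitution $v=x^{1-H}$ gives
\[
\mu(0,0)=2\int_0^\infty\frac{e^{-x^{2-2H}/2}}{\sqrt{2\pi}\,x^H}\,dx=\frac1{1-H}=1+\frac\theta{2-\theta}.
\]

Finally, let $\theta=1$. The increments of $Y$ are then independent, so
\begin{gather*}
\mu(y_1,\dots,y_k)=\sum_\rho\prod_{l=2}^kg(y_{\rho(l)}-y_{\rho(l-1)}),\\
g(y)=\int_0^\infty\frac{e^{-(y-x)^2/(2x)}}{\sqrt{2\pi x}}\,dx=e^{y-|y|}.
\end{gather*}
Assume $y_1\le\dots\le y_k$. Cut the word $\rho(1)\dots\rho(k)$ after each letter that is smaller than all later letters, and close each piece into a cycle. This is Foata's classical bijection between words and permutations in cycle form. Every link that is removed or added leads from a letter to one at least as large, and $g=1$ on $[0,\infty)$. So the weight is preserved. The factors $e^{y}$ cancel along each cycle, and we obtain
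\[
\mu(y_1,\dots,y_k)=\sum_\rho\prod_{l=1}^kg(y_{\rho(l)}-y_l)=\sum_\rho\prod_{l=1}^ke^{-|y_{\rho(l)}-y_l|}.
\]
By Wick's formula, this is $\E\prod_l|\zeta(y_l)|^2$ for the complex Gaussian process $\zeta=(\zeta_1+\mathrm{i}\zeta_2)/\sqrt2$. This identifies $\Lambda$ when $\theta=1$.

\end{document}
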